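# Forgetting Takes a Full Pass: The Cost of Stateless Data-Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

Chourasia and Shah ask for deletion algorithms that keep no secret state, withstand adaptive requests and lose no accuracy. Their solution reads the whole database on every request. We prove that this is unavoidable. Already for mean estimation, a stateless curator with the optimal private risk must read $\Omega(n)$ records per request, amortized, once its non-adaptive deletion budget is a small fraction of its adaptive one. With one secret vector, a single read suffices. We also study curators that tolerate $\Gamma$ times the optimal risk. For a fixed dimension and a fixed small budget, the optimal cost is $\Theta(n/\Gamma)$. In a range of high-privacy parameters it is $\Theta(n/\Gamma^2)$, attained by a curator that forgets a record by erasing a random multiplier.

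## 1 Introduction

An unlearning algorithm is useful to the extent that it is cheaper than retraining. The cheapest ones cache exact intermediate results and add noise only when they publish [2]. Chourasia and Shah [1] showed that such caches can leak deleted records, and that requests which react to published models can do the same. They therefore require a curator to be *stateless*: between requests it holds only the current database and what it has just released. They meet this requirement with Noisy Gradient Descent (Noisy-GD), at the optimal private risk $O(d/(\varepsilon n^2))$ for $n$ records in dimension $d$. Each request costs at least one pass over the data, so the saving over retraining is a logarithmic factor.

*Can a stateless curator delete a record without rereading the others?* We show that at this accuracy it cannot. To remove a record privately, the curator has to add noise to the model. It cannot remember that noise, and it can only get rid of the noise by measuring the data again. Theorem 3.2 turns this into an $\Omega(n)$ lower bound on records read per request, for risks below the sampling error $1/n$. The bound allows unlimited computation, arbitrary public metadata and adaptively chosen reads. When the ratio of the two budgets is a large constant, Noisy-GD is therefore optimal up to a constant factor.

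*How much accuracy must be given up in order to read less?* The obvious method patches the model for about $\Gamma$ requests and then retrains. It multiplies the risk by $\Gamma$ and costs $n/\Gamma$ reads per request. Theorem 3.3 shows that this is optimal in fixed dimension at a fixed small budget. It is not optimal in general. Theorem 4.1 gives a curator that costs $n/\Gamma^2$, which matches Theorem 3.2.

Earlier lower bounds for unlearning mostly concern accuracy [5, 6], stored information [7], or first-order methods serving one request [8]. Recent work studies the privacy of a whole sequence of unlearned models [9, 10, 11, 12]. In particular, Cohen et al. [9] discuss differencing attacks and observe that the definition of [1] excludes exact sums. The closest results are in pan-privacy, where repeated intrusions force error $\Omega(\sqrt n)$ for counting [13] and two intrusions reduce the model to local privacy [14]. Those algorithms never revisit a record, so they correspond to our endpoint of one read per request. We know of no earlier lower bound that accounts for rereading.

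Our proofs borrow correlation tests from fingerprinting [15], the selection of one step of a Doob martingale from coin flipping [16], and the common part of two output laws from the privacy blanket [19]. Lemma A.3 is a second-moment relative of the anti-concentration behind Gap-Hamming [17]; see [18] for private inner products. Using requests to write a leak back into the database is an idea of [1].

## 2 Preliminaries

### 2.1 Divergences and Differential Privacy

For $q>1$, let $\mathrm E_q(P\|P')=\int (dP/dP')^q\,dP'$ and $\mathrm R_q=\frac1{q-1}\log \mathrm E_q$. An algorithm is $(q,\varepsilon)$-Rényi differentially private (RDP) if $\mathrm R_q\le\varepsilon$ on inputs that differ in one record. We use the following standard facts [20, 21].

- $\mathrm{KL}\le \mathrm R_q$, and $\mathrm E_q$ is jointly convex.
- Bounds on $\mathrm R_q$ add under adaptive composition.
- $\mathrm R_q(\mathcal N(a,\sigma^2\mathbb I)\|\mathcal N(b,\sigma^2\mathbb I))=q\|a-b\|^2/(2\sigma^2)$.

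Logarithms are natural, and $I(\cdot\,;\cdot)$ denotes mutual information.

### 2.2 Stateless Curators and Data-Deletion

A database $\mathcal D$ consists of $n\ge2$ records in the unit ball of $\mathbb R^d$. We use the loss $-\langle\theta,x\rangle$ with regularizer $\|\theta\|^2/2$, which lies in the convex class of [1, Theorem 5.1]. The excess risk of $\theta$ is $\frac12\|\theta-\mu(\mathcal D)\|^2$, where $\mu(\mathcal D)$ is the mean.

A request $\langle j,y\rangle$ replaces record $j$ by $y$. A *stateless curator* releases $\Theta_0=\mathrm A(\mathcal D_0)$, and then $\Theta_s=\bar{\mathrm A}(\mathcal D_{s-1},u_s,\Theta_{s-1})$ on request $u_s$, using fresh coins. A release lies in any standard Borel space and determines a model $\theta(\Theta_s)\in\mathbb R^d$. A *$p$-adaptive requester* chooses each request after seeing those releases, among $p$ prescribed steps, that have already occurred.

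**Definition 2.1** (Data-deletion [1, Definition 4.1]). A curator satisfies *$(q,\varepsilon)$-data-deletion under $p$-adaptive requesters* if the following holds. Fix such a requester, a step $s$, a request $\langle j,y\rangle$, and all initial records except the $j$th. Then there is a law $\nu$ such that, for every value of the $j$th initial record, the release after $s-1$ requests of the requester followed by $\langle j,y\rangle$ satisfies $\mathrm R_q(\Theta_s\|\nu)\le\varepsilon$.

As in the proofs of [1], $\nu$ may depend on the final request.

**Cost.** The update probes the database adaptively. A request costs the number of distinct records probed, and we assume that the replaced record is probed first. A gradient evaluation needs a probe, so our lower bounds apply to gradient complexity. Let $N=\lfloor n/2\rfloor$. The *amortized cost* $w\ge1$ is the largest expected average cost of the first $N$ requests, over initial databases and fixed request sequences. Initial training is free.

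**Problem Definition.** A curator is an $(\varepsilon,\varepsilon_{\rm dd},\alpha)$-*solution* if, for some $q>1$,

**(1.)** it satisfies $(q,\varepsilon)$-data-deletion under $2$-adaptive requesters,

**(2.)** it satisfies $(q,\varepsilon_{\rm dd})$-data-deletion under non-adaptive requesters,

**(3.)** every release has expected excess risk at most $\alpha$, for every initial database and every $2$-adaptive requester.

Our lower bounds also hold if (3.) is required only for non-adaptive requesters and (1.) is replaced by a privacy condition:

**(1′.)** for fixed requests, each release is $(q,\varepsilon/2)$-RDP in $\mathcal D_0$; and for a fixed request and previous release, the update is $(q,\varepsilon/2)$-RDP in its input database.

On our loss, the Noisy-GD curator of [1] satisfies (1′.) with $\varepsilon=O(\varepsilon_{\rm dp})$. We measure risk against the optimal private rate [4] by writing
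$$\alpha=\Gamma\cdot\frac{d}{\varepsilon n^2}.$$

## 3 Stateless Deletion Requires Rereading the Database

**Hard instance.** Draw $X_1,\dots,X_n$ independently and uniformly from $\{\pm1\}^d$, and let the initial records be $X_i/\sqrt d$. Draw an independent uniform ordering $\mathbf J=(J_1,\dots,J_n)$ of $[n]$. Request $s$ is $\langle J_s,0\rangle$, and $S_s=[n]\setminus\{J_1,\dots,J_s\}$ is the set of survivors. We measure what two consecutive releases reveal about the record deleted between them by
$$m_s=\mathbb E\big[X_{J_s}\mid X_{-J_s},J_{\le s},\Theta_{s-1},\Theta_s\big],\qquad \lambda=\max_{1\le s\le N}\mathbb E\|m_s\|^2 .$$

**Deletion forces private updates.** A requester can compute $m_s$ and write it into the database, where any accurate model will display it. A suitable encoding loses only a constant factor.

**Lemma 3.1** (Re-encoding). *Objectives (1.) and (3.) imply $\lambda\le1536(\varepsilon+d\alpha)$. Objective (1′.) implies $\lambda\le2\varepsilon$.*

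**Private updates force reads.** Our first lower bound holds in every dimension.

**Theorem 3.2** (Cost near the optimal risk). *There is an absolute constant $c>0$ such that the following holds. If $\Gamma\ge1$, $\varepsilon\le cd$, $\alpha\le c/n$ and $\varepsilon_{\rm dd}\le c\varepsilon/\Gamma$, then every $(\varepsilon,\varepsilon_{\rm dd},\alpha)$-solution has*
$$w\ge c\,n/\Gamma^2 .$$

The condition on $\varepsilon_{\rm dd}$ says that the target risk is better than what differential privacy at level $\varepsilon_{\rm dd}$ could provide. This is the case for which [1] introduces two budgets. The condition cannot simply be dropped. If $\varepsilon_{\rm dd}=\varepsilon$, a curator may retrain with probability $\sqrt{\varepsilon/d}$ and otherwise leave the model unchanged, and it still has $\Gamma=O(1)$.

Our second lower bound needs no gap between the budgets.

**Theorem 3.3** (Cost at any deletion budget). *There is an absolute constant $c>0$ such that, if $\varepsilon\le c$ and $\alpha\le c/n$, every curator meeting (1.) and (3.) has*
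$$w\ge c\,\min\{n,\ 1/(\alpha n)\}.$$

**Remark 3.4** (The role of statelessness). A curator allowed a secret can store the exact sum and release the mean with fresh Gaussian noise. Its releases have $\Gamma=O(1)$ and $\varepsilon_{\rm dd}=0$, at cost one. The secret is a function of the current database alone. Forbidding even this secret raises the cost by a factor of order $n$.

**Remark 3.5** (Exact subtraction). The stateless update $\theta\mapsto\theta+(y-x)/n$, where $x$ is the replaced record, also costs one. It has $\varepsilon_{\rm dd}=0$ and ignores all other records. But two consecutive releases determine $x$, so it violates (1.) by Lemma 3.1. The reduction in [1, Theorem 4.3] therefore needs privacy for the replaced record too, which Noisy-GD provides.

The requester in Lemma 3.1 names the deleted index again in its last request. Definition 2.1 permits this, which amounts to asking that a deleted record stay hidden. The argument under (1′.) does not use it.

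## 4 Deletion Using Erased Multipliers

Our curator splits the sum of the records into two parts, using random multipliers $z_i$ of mean one. Only a $\gamma$ fraction of the multipliers are nonzero, so the second part is cheap to measure again. A deleted record remains in the release with a coefficient proportional to $1-z_i$. Once $z_i$ is erased, that coefficient is unknown and has mean zero. The first-order leakage then cancels.

> **Algorithm 1.** Parameters: an integer $k\ge1$, a rate $\gamma\in\{1,1/k\}$, and variances $\sigma^2$ and $\tau^2=\sigma^2/\gamma$.
>
> The release is $(W,V,z)$, and the model is $(W+V)/n$.
>
> **Rebuild** (also used for initial training). Independently set each $z_i=1/\gamma$ with probability $\gamma$, and $z_i=0$ otherwise. Set
> $$W=\textstyle\sum_i(1-z_i)x_i+\mathcal N(0,\tau^2\mathbb I),\qquad V=\sum_i z_ix_i+\mathcal N(0,\tau^2\mathbb I).$$
>
> **On request $\langle j,y\rangle$:**
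> 1. Read $x=x_j$. Set $x_j=y$ and $z_j=1$.
> 2. With probability $1/k^2$, *rebuild*.
> 3. Otherwise, with probability $1/k$, *reread*: set $V=\sum_{i:z_i\ne0}z_ix_i+\mathcal N(0,\tau^2\mathbb I)$.
> 4. Otherwise *patch*: add $y-x+\mathcal N(0,\sigma^2\mathbb I)$ to $V$.

When $\gamma=1$, both $W$ and $z$ may be discarded, and the release is just the model.

**Theorem 4.1** (Deletion, utility and cost). *Let $q\ge2$ and $p\ge0$ be integers, and let $\sigma^2=12q(p+1)/\varepsilon$. Suppose that either*

*(a) $\gamma=1$, or*

*(b) $\gamma=1/k$ and $2\le k\le\min\{1/(q\varepsilon),\,(d/\varepsilon)^{1/5},\,n^{1/3}\}$.*

*Then Algorithm 1*

**(1.)** *satisfies $(q,\varepsilon)$-data-deletion under $p$-adaptive requesters,*

**(2.)** *satisfies non-adaptive data-deletion with budget $0$ in case (a) and $\varepsilon^2$ in case (b),*

**(3.)** *has excess risk at most $48q(p+1)kd/(\varepsilon n^2)$ at every step, under every requester,*

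**(4.)** *has expected cost per request $O(1+n/k)$ in case (a) and $O(n/k^2)$ in case (b).*

Taking $q=p=2$ and $k$ proportional to $\Gamma$ matches both lower bounds.

**Corollary 4.2** (Optimal cost). *There are absolute constants $c,C>0$ such that the following holds. Let $\varepsilon\le c$, $\Gamma\ge C$ and $\alpha\le c/n$, and let $w^*$ be the least amortized cost of a solution.*

1. *If $\Gamma$ is fixed and $\varepsilon_{\rm dd}\le c\varepsilon/\Gamma$, then $w^*=\Theta(n)$, uniformly in $d$ and $\varepsilon$.*
2. *If $d$ and $\varepsilon$ are fixed, then $w^*=\Theta(n/\Gamma)$ for every $\varepsilon_{\rm dd}\ge0$.*
3. *If $\Gamma\le(d/\varepsilon)^{1/5}$ and $\varepsilon^2\le\varepsilon_{\rm dd}\le c\varepsilon/\Gamma$, then $w^*=\Theta(n/\Gamma^2)$.*

| Curator | Secret state? | Risk factor | Reads per request |
|---|---|---|---|
| Exact sum, fresh noise | Yes | $O(1)$ | $1$ |
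| Noisy-GD [1] | No | $O(1)$ | $O(n\log(\varepsilon/\varepsilon_{\rm dd}))$ |
| Theorem 4.1(a) | No | $O(k)$ | $O(1+n/k)$ |
| Theorem 4.1(b) | No | $O(k)$ | $O(n/k^2)$ |
| Any, by Theorem 3.2 | No | $\Gamma$ | $\Omega(n/\Gamma^2)$ |
| Any, by Theorem 3.3 | No | $\Gamma$ | $\Omega(\varepsilon n/(d\Gamma))$ |

Table 1: Cost of deletion for mean estimation, with constant $q$ and $p$. Each row assumes the hypotheses of its result.

## 5 Conclusions

The linear cost per request in [1] follows from the requirements placed on the curator. No stateless algorithm avoids it at the optimal risk with well-separated budgets. Giving up accuracy lowers the cost linearly in one regime and quadratically in another. We have not determined the cost between these regimes, or for risks above $1/n$. Nor do we settle whether general convex losses require the factor $\log(\varepsilon/\varepsilon_{\rm dd})$ paid by Noisy-GD.

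# Appendix

## A Proofs for Section 3

We work with the hard instance and use elementary information inequalities [3]. Put
$$a^2=2\alpha n^2,\qquad e_s=n\sqrt d\,\theta(\Theta_s)-\sum_{i\in S_s}X_i .$$
Objective (3.) gives $\mathbb E\|e_s\|^2\le da^2$.

For $k\le N$, the first $N$ requests contain at least $N/(2k)$ disjoint windows of length $k$. Hence some window $t+1,\dots,t+k$ has expected total cost at most $2kw$. We call it a *cheap window*.

**Lemma A.1.** *Let $X$ be uniform on $\{\pm1\}^d$. If the law of $\Theta$ given $X=x$ is within KL divergence $\varepsilon$ of a common law for every $x$, then $\mathbb E\|\mathbb E[X\mid\Theta]\|^2\le2\varepsilon$.*

*Proof.* The coordinates $X^{(l)}$ are independent, so $\sum_l I(X^{(l)};\Theta)\le I(X;\Theta)\le\varepsilon$. Pinsker's inequality gives $I(X^{(l)};\Theta)\ge\frac12\mathbb E\big(\mathbb E[X^{(l)}\mid\Theta]\big)^2$. ∎

### A.1 Proof of Lemma 3.1

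Fix $s$, the indices $J_{\le s}$, and $X_{-j}$, where $j=J_s$. Then $X_j$ is uniform, and $m=m_s$ is a fixed function of $(\Theta_{s-1},\Theta_s)$.

Under (1′.), the chain rule bounds the KL divergence of this pair by $\varepsilon$ between any two values of $X_j$. Lemma A.1 gives the claim.

Now assume (1.) and (3.). Let $G=\{0\}\cup\{\pm2^{-l}:l\ge0\}$, and let $f(g)=g|g|$, applied coordinatewise. Distinct $g,g'\in G$ satisfy $|g|+|g'|\le3|g-g'|$. Therefore
$$|f(g)-f(g')|\le3|g-g'|^2\qquad\text{for all }g,g'\in G. \tag{1}$$

Define $u\in G^d$ by giving $u_l$ the sign of $m_l$ and the largest magnitude with $u_l^2\le|m_l|$. Then $|m_l|/4\le|f(u_l)|\le|m_l|$. Hence
$$L:=\mathbb E\langle X_j,f(u)\rangle=\mathbb E\langle m,f(u)\rangle\ge\max\big\{\mathbb E\|f(u)\|^2,\ \tfrac14\mathbb E\|m\|^2\big\}.$$

Consider the requester that makes the $s$ deletions, observes $\Theta_{s-1}$ and $\Theta_s$, and writes $u/\sqrt d$ into every position other than $j$. The final request is $\langle j,0\rangle$. Let $\Theta$ be the resulting release and put $v=\frac n{n-1}\sqrt d\,\theta(\Theta)$. Objective (3.) gives $\mathbb E\|v-u\|^2\le8d\alpha$.

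Round each coordinate of $v$ to a nearest point of $G$, obtaining $u'$. Then $\|u'-u\|\le2\|v-u\|$, so (1) gives
$$\mathbb E\|f(u')-f(u)\|_1\le96d\alpha .$$
The entries of this difference have magnitude at most $2$. It follows that $\mathbb E\|f(u')\|^2\le2L+384d\alpha$.

By (1.) and Lemma A.1, $\bar m=\mathbb E[X_j\mid\Theta]$ satisfies $\mathbb E\|\bar m\|^2\le2\varepsilon$. Since $u'$ is a function of $\Theta$,
$$L\le\mathbb E\langle\bar m,f(u')\rangle+96d\alpha\le2\varepsilon+\tfrac14\mathbb E\|f(u')\|^2+96d\alpha\le2\varepsilon+\tfrac L2+192d\alpha .$$
Thus $\mathbb E\|m\|^2\le4L\le16\varepsilon+1536d\alpha$. Averaging over the fixed quantities completes the proof. ∎

### A.2 Proof of Theorem 3.2

**Lemma A.2.** *Assume (2.) and (3.), let $k\le N$, and put $\rho=\sqrt d\,(4a+1)$. There is $\pi\le\min\{1,4kw/n\}$ such that*
$$d\left(\tfrac{15}{16}-\pi\right)-\sqrt{d\lambda}\ \le\ \rho\left(\sqrt{2\varepsilon_{\rm dd}}+\sqrt{\lambda/k}+2\sqrt{\pi\lambda}+3\sqrt{d/n}\right).$$

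*Proof.* Take a cheap window ending at $T=t+k$, and write $e=e_T$. Let $\mathrm{Clip}$ be the projection onto the ball of radius $\rho$, and let $\phi=\mathrm{Clip}(e)$.

Let $\mathcal G_s=\sigma(X,J_{\le s},\Theta_{\le s})$ and $M_s=\mathbb E[\phi\mid\mathcal G_s]$. Martingale increments are orthogonal, so some step $s$ of the window satisfies
$$\mathbb E\|M_s-M_{s-1}\|^2\le\rho^2/k .$$
Fix this step. Write $J=J_s$, $m=m_s$ and $S=S_{s-1}$, so that $|S|\ge n/2$. Let $\operatorname{avg}$ denote the average over $i\in S$.

**The deleted record has little correlation with $\phi$.** Given $J_{\le s}$, $X_{-J}$ and $\Theta_s$, the vector $\phi$ is independent of $(X_J,\Theta_{s-1})$. This is because the curator is stateless and later databases omit $X_J$. By (2.) and Lemma A.1,
$$\mathbb E\langle\phi,m\rangle=\mathbb E\langle\phi,X_J\rangle=\mathbb E\big\langle\phi,\ \mathbb E[X_J\mid J_{\le s},X_{-J},\Theta_s]\big\rangle\le\rho\sqrt{2\varepsilon_{\rm dd}}. \tag{2}$$

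**The same holds for an average survivor.** For $i\in S$, let $g_i=\mathbb E[m\mid\mathcal G_{s-1},J=i]$. This is a function of $(X,J_{<s},\Theta_{s-1})$.

Given $\mathcal G_{s-1}$, the index $J$ is uniform on $S$. Hence $\mathbb E[m\mid\mathcal G_{s-1}]=\operatorname{avg}g_i$ and $\mathbb E\operatorname{avg}\|g_i\|^2\le\lambda$. Since $m$ is $\mathcal G_s$-measurable, (2) and Cauchy–Schwarz give
$$\mathbb E\operatorname{avg}\langle\phi,g_i\rangle=\mathbb E\langle M_{s-1},m\rangle\le\mathbb E\langle M_s,m\rangle+\rho\sqrt{\lambda/k}\le\rho\big(\sqrt{2\varepsilon_{\rm dd}}+\sqrt{\lambda/k}\big). \tag{3}$$

**Unread survivors have large correlation with $\phi$.** Let $\omega$ be the coins of steps $s,\dots,T$, and let $\mathcal F_i=\sigma(X_{-i},\mathbf J,\Theta_{s-1},\omega)$. The tower rule shows that $X_i-g_i$ has mean zero given $(X_{-i},J_{<s},\Theta_{s-1})$. Given $J_{<s}$, the later indices and $\omega$ are independent of $(X,\Theta_{s-1})$. Thus
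$$\mathbb E[X_i-g_i\mid\mathcal F_i]=0\qquad\text{for }i\in S. \tag{4}$$

Let $R\subseteq S$ be the set of indices probed in steps $s,\dots,T$, which includes those deleted in these steps. Put $U=S\setminus R$ and $\pi=\mathbb E|R|/|S|\le4kw/n$.

The run does not depend on $X_i$ until it probes $i$. So the event $\{i\in U\}$ belongs to $\mathcal F_i$, and on this event $e+X_i$ is $\mathcal F_i$-measurable. By (4),
$$\mathbb E\big[\mathbf 1_{i\in U}\langle\mathrm{Clip}(e+X_i),\,X_i-g_i\rangle\big]=0 .$$
With $\delta_i=\mathrm{Clip}(e+X_i)-\phi$, this rearranges to
$$\mathbb E[\mathbf 1_{i\in U}\langle\phi,g_i\rangle]=\mathbb E\big[\mathbf 1_{i\in U}\big(\langle\delta_i,X_i\rangle-\langle\delta_i,g_i\rangle+\langle\phi,X_i\rangle\big)\big].$$

A projection onto a convex set is monotone and $1$-Lipschitz, so $\langle\delta_i,X_i\rangle\ge0$ and $\|\delta_i\|\le\sqrt d$. Moreover, $\delta_i=X_i$ whenever $\|e\|\le4a\sqrt d$, which has probability at least $15/16$.

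For the probed indices, Cauchy–Schwarz gives $\mathbb E\operatorname{avg}\mathbf 1_{i\in R}\|g_i\|\le\sqrt{\pi\lambda}$. Combining these facts,
$$\mathbb E\operatorname{avg}\langle\phi,g_i\rangle\ge d\left(\tfrac{15}{16}-\pi\right)-\sqrt{d\lambda}-\rho\sqrt{\pi\lambda}-\frac\rho{|S|}\,\mathbb E\Big\|\sum_{i\in U}X_i\Big\|. \tag{5}$$

**The unread records have a small sum.** List $R$ in order of first probe as $i_1,i_2,\dots$. Let $\mathcal H_l$ be generated by $\mathbf J$, $\Theta_{s-1}$, $\omega$ and the first $l$ of these probes with their answers. Both the event $\{l\le|R|\}$ and the index $i_l$ are determined by $\mathcal H_{l-1}$.

For $l\le|R|$, put $b_l=\mathbb E[X_{i_l}\mid\mathcal H_{l-1}]$. By orthogonality,
$$\mathbb E\Big\|\sum_{l\le|R|}(X_{i_l}-b_l)\Big\|^2\le d\,\mathbb E|R|\le d|S| .$$
An event of $\mathcal H_{l-1}$, intersected with $\{i_l=i\}$, belongs to $\mathcal F_i$. So (4) gives $b_l=\mathbb E[g_{i_l}\mid\mathcal H_{l-1}]$, and therefore
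$$\mathbb E\sum_{l\le|R|}\|b_l\|\le\mathbb E\sum_{i\in R}\|g_i\|\le|S|\sqrt{\pi\lambda}.$$
Finally, $\mathbb E\|\sum_{i\in S}X_i\|\le\sqrt{d|S|}$. Hence
$$\frac1{|S|}\,\mathbb E\Big\|\sum_{i\in U}X_i\Big\|\le2\sqrt{d/|S|}+\sqrt{\pi\lambda}\le3\sqrt{d/n}+\sqrt{\pi\lambda}.$$
Substitute this in (5) and compare with (3). ∎

*Proof of Theorem 3.2.* From $d/(\varepsilon n^2)\le\alpha\le c/n$ we get $d\le c\varepsilon n$, and so $d\alpha\le\varepsilon$. Lemma 3.1 gives $\lambda\le C_0\varepsilon$ with $C_0=3072$.

Also $a^2=2\Gamma d/\varepsilon\ge1$, so $\rho\le5a\sqrt d\le8d\sqrt{\Gamma/\varepsilon}$.

Take $k=\lceil2^{14}C_0\Gamma\rceil$. Since $1\le\Gamma=\alpha\varepsilon n^2/d\le c^2n$, we have $k\le N$ when $c$ is small. Dividing the inequality of Lemma A.2 by $d$ gives
$$\tfrac{15}{16}-\pi\le\sqrt{\tfrac{C_0\varepsilon}d}+8\sqrt{\tfrac{2\Gamma\varepsilon_{\rm dd}}\varepsilon}+15\sqrt{2\alpha n}+8\sqrt{\tfrac{C_0\Gamma}k}+16\sqrt{C_0\Gamma\pi}.$$
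For small $c$, each of the first four terms on the right is at most $1/16$. Since $\pi\le\sqrt{C_0\Gamma\pi}$, we obtain $17\sqrt{C_0\Gamma\pi}\ge11/16$. Thus $\pi=\Omega(1/\Gamma)$, and $w\ge\pi n/(4k)=\Omega(n/\Gamma^2)$. ∎

### A.3 Proof of Theorem 3.3

We first show that a short summary and a few queries cannot estimate a random subset sum.

**Lemma A.3.** *Let $Y$ be uniform on $\{\pm1\}^k$, and let $I(Y;Z)\le k/100$. Let $v$ be uniform on $\{0,1\}^k$ and independent of $(Y,Z)$. Suppose a randomized observer knows $(Z,v)$ and adaptively queries at most $k/100$ coordinates of $Y$ in expectation. Then its mean squared error in estimating $\langle v,Y\rangle$ is at least $k/8$.*

*Proof.* Absorb the observer's coins into $Z$. Let $R$ be the set of queried coordinates, and let $\Lambda=(Z,R,Y_R)$. The estimate is a function of $(\Lambda,v)$.

Given $Z$, the event $\{R=r,\ Y_r=y\}$ is the intersection of $\{Y_r=y\}$ with an event that depends only on $v$. Hence $Y$ and $v$ are independent given $\Lambda$.

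Subadditivity and concavity of entropy give $H(R)\le k\,h(0.01)\le0.06k$, where $h$ is binary entropy. Therefore
$$I(v;\Lambda)\le I(v;R\mid Y,Z)\le0.06k,\qquad I(Y;\Lambda)\le I(Y;Z)+H(R)+\mathbb E|R|\le0.08k. \tag{6}$$

Now condition on $\Lambda$. Put
$$\Delta_j=\mathbb E[Y\mid Y_{\le j}]-\mathbb E[Y\mid Y_{<j}],\qquad y_j=\mathbb E\big(\mathbb E[Y_j\mid Y_{<j}]\big)^2,\qquad y'_j=\mathbb E\big(\mathbb E[2v_j-1\mid v_{>j}]\big)^2 .$$
The conditional error is at least $\mathbb E\operatorname{Var}(\langle v,Y\rangle\mid v)=\sum_j\mathbb E\langle v,\Delta_j\rangle^2$.

The first $j-1$ coordinates of $\Delta_j$ vanish. Given $Y$ and $v_{>j}$, the inner product $\langle v,\Delta_j\rangle$ is therefore $v_j(Y_j-\mathbb E[Y_j\mid Y_{<j}])$ plus a constant. By independence,
$$\mathbb E\langle v,\Delta_j\rangle^2\ge\tfrac14(1-y_j)(1-y'_j)\ge\tfrac14(1-y_j-y'_j).$$

Average over $\Lambda$. The chain rule and Pinsker's inequality bound the averages of $\sum_jy_j$ and $\sum_jy'_j$ by $2I(Y;\Lambda)$ and $2I(v;\Lambda)$ respectively. By (6), the error is at least $\frac k4(1-0.28)\ge k/8$. ∎

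*Proof of Theorem 3.3.* By restricting records to the first axis and projecting the model onto it, we may assume $d=1$. For small $c$, Lemma 3.1 gives $\sqrt\lambda\le1/400$.

Since $w\ge1$, we may assume that $n$ exceeds an absolute constant. Then $k=\lfloor8a^2\rfloor+1$ is at most $n/8$. Take a cheap window $t+1,\dots,t+k$.

**Embedding a subset sum.** Draw distinct indices $P_1,P'_1,\dots,P_k,P'_k$ uniformly from $S_t$, and draw $v$ uniformly from $\{0,1\}^k$. Let $J_{t+j}=P_j$ if $v_j=0$, and $J_{t+j}=P'_j$ otherwise. This does not change the law of the requests.

Put $Y_j=X_{P_j}$. Let $Z'$ consist of $J_{\le t}$, $P$, $P'$ and all records outside $P$, and let $Z=(Z',\Theta_t)$. The sum of the survivors at the end of the window is $\langle v,Y\rangle$ plus a function of $(Z,v)$. An observer who can simulate the window therefore estimates $\langle v,Y\rangle$ with mean squared error at most $a^2<k/8$.

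The coordinates of $Y$ are independent given $Z'$, so
$$I(Y;Z)\le\sum_jI(Y_j;\Theta_t\mid Z',Y_{-j})\le k\lambda .$$
For the last step, a sign with mean $b$ has KL divergence at most $b^2$ from uniform. The posterior mean of $Y_j$ has the same law as $\mathbb E[X_{J_{t+1}}\mid X_{-J_{t+1}},J_{\le t+1},\Theta_t]$, which is a conditional expectation of $m_{t+1}$.

**Few hidden records are probed.** At step $s$, call an index *hidden* if it belongs to both $P$ and $S_s$. Given $J_{\le s}$ and the run through step $s$, the undeleted indices among $P,P'$ form a uniform subset of $S_s$ of size at most $2k$. Also $|S_s|\ge n/2$. The expected number $F$ of probes to hidden indices in the window thus satisfies
$$F\le\frac{4k}n\cdot2kw=\frac{8k^2w}n .$$

**Simulating a step.** If $v_j=1$, the deleted value is known. The observer runs the update and queries the hidden records that it probes.

Suppose $v_j=0$. For $b=\pm1$, let $Q_b$ be the sub-probability law of the next release, when the deleted value is $b$, restricted to the event that no hidden record is probed. These measures do not depend on $Y$. Let $Q=Q_+\wedge Q_-$, and write $|\cdot|$ for total mass. The observer proceeds as follows.

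1. With probability $|Q|$, it samples from $Q/|Q|$ and makes no query.
2. Otherwise it queries $b=Y_j$. With conditional probability $(|Q_b|-|Q|)/(1-|Q|)$, it samples from the normalization of $Q_b-Q$.
3. In the remaining case, it runs the update with coins conditioned on some hidden record being probed, and queries the hidden records probed. The conditioning event does not depend on their values.

This reproduces exactly the law of the next release and of the hidden probes.

**The deleted record is rarely queried.** Condition on $X_{-J_s}$, $J_{\le t}$, $P$, $P'$, $v$ and $\Theta_{s-1}$. Given $J_{\le s}$, the triple $(P,P',v)$ is independent of $(X,\Theta_{\le s})$. So $m_s$ is still the posterior mean of $X_{J_s}$ once $\Theta_s$ is revealed. Under this conditioning, let

- $\gamma_b$ be the probability that $X_{J_s}=b$,
- $K_b\ge Q_b$ be the law of $\Theta_s$ given this value,
- $\zeta$ be the mean of $|m_s|$,
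- $\beta=\sum_b\gamma_b(1-|Q_b|)$ be the probability of a hidden probe.

Then $|\gamma_+K_+\wedge\gamma_-K_-|=(1-\zeta)/2$ and $\max_b\gamma_b\le(1+\zeta)/2$. Consequently
$$\frac{1+\zeta}2\,|Q|\ \ge\ |\gamma_+Q_+\wedge\gamma_-Q_-|\ \ge\ \frac{1-\zeta}2-\beta .$$
This gives $1-|Q|\le2\zeta+2\beta$.

Summing over the window, the observer makes at most
$$3F+2k\sqrt\lambda\le k\left(\frac{24kw}n+\frac1{200}\right)$$
queries in expectation. Its error is below $k/8$, so by Lemma A.3 this quantity exceeds $k/100$. Therefore $w>n/(4800k)$. Since $k\le16\alpha n^2+1$, the theorem follows. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

Call rebuilds and rereads *refreshes*. At a given step, let $x^0$ and $z^0$ be the records and multipliers at the latest rebuild. Let $E$ be the set of indices replaced since then. Let $E'\subseteq E$ contain those whose first such replacement came after the latest refresh. Induction on the steps gives
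$$W=\sum_i(1-z_i)x_i+\sum_{i\in E}(1-z_i^0)x_i^0+N_W,\qquad V=\sum_iz_ix_i-\sum_{i\in E'}(1-z_i^0)x_i^0+N_V. \tag{7}$$
Given the step types, $N_W$ and $N_V$ are independent centered Gaussians. Their variances per coordinate are $\tau^2$ and $\tau^2+\ell\sigma^2$, where $\ell$ counts the patches since the latest refresh.

**(1.) Adaptive deletion.** Compare two initial databases that differ only at index $j$. Condition on the step types, all multiplier draws and the requester's coins. Consider, in order, the releases observed before the final step and the final release. There are at most $p+1$ of them.

Given the earlier ones, the requests up to the next one are determined, and so is its vector $z$. Its pair $(W,V)$ is Gaussian, with the same covariance in both runs. There are two cases.

- *No refresh occurred in between.* Then $W$ is unchanged. The increment of $V$ has variance at least $\sigma^2$ and contains the initial record $j$ with coefficient $0$ or $-1$. The divergence is at most $2q/\sigma^2$.
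- *A refresh occurred* (counting initial training). Then $V$ is redrawn, and $W$ is redrawn or unchanged. Each redrawn part has variance at least $\tau^2$. It contains the record with a coefficient whose square is at most $1+\bar z^2$, where $\bar z$ is the multiplier drawn for $j$ at the latest rebuild. The divergence is at most $4q(1+\bar z^2)/\tau^2$.

In both cases the divergence is at most $4q(1+\gamma\bar z^2)/\sigma^2$. Put $\eta=4q(q-1)(p+1)/\sigma^2=(q-1)\varepsilon/3$. Compose these bounds, remove the conditioning by joint convexity, and apply Hölder's inequality to the at most $p+1$ multipliers. This gives
$$\mathrm E_q\le e^\eta\,\mathbb E\,e^{\eta\gamma\bar z^2}=e^\eta\big(1+\gamma(e^{\eta/\gamma}-1)\big).$$
In case (a) the right side equals $e^{2\eta}$. In case (b) we have $\eta\le\gamma$, so it is at most $e^\eta(1+2\eta)\le e^{3\eta}$. Thus $\mathrm R_q\le\varepsilon$. For $\nu$, take the law of the final release when the initial record $j$ is $0$.

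**(2.) Non-adaptive deletion.** Use the same $\nu$. Condition on the step types and on all multiplier draws except $z_j^0$.

If record $j$ was replaced at or before the latest rebuild, the release does not depend on its initial value. Otherwise $j\in E$, and the released $z_j$ equals $1$. By (7), after centering and rescaling we must compare $\mathbb E_\xi\,\mathcal N(\xi b,\mathbb I)$ with $\mathcal N(0,\mathbb I)$. Here $\xi=1-z_j^0$, and $b$ is a fixed vector with $\|b\|^2\le2/\tau^2$.

In case (a), $\xi=0$ and the two laws agree.

In case (b), $\mathbb E\xi=0$, $\mathbb E\xi^2\le1/\gamma$ and $|\xi|\le1/\gamma$. Let $\xi_1,\dots,\xi_q$ be independent copies of $\xi$. Expanding the $q$th power of the likelihood ratio gives
$$\mathrm E_q=\mathbb E\,e^B,\qquad B=\|b\|^2\sum_{l<l'}\xi_l\xi_{l'} .$$
We have $\mathbb EB=0$ and $|B|\le q(q-1)/(\gamma\sigma^2)\le1$. Also
$$\mathbb EB^2\le\binom q2\frac{\|b\|^4}{\gamma^2}\le\frac{2q(q-1)}{\sigma^4}.$$
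Since $e^B\le1+B+B^2$ for $|B|\le1$, joint convexity yields $\mathrm R_q\le2q/\sigma^4\le\varepsilon^2$.

**(3.) Utility.** By (7),
$$W+V-\sum_ix_i=\sum_{i\in E\setminus E'}(1-z_i^0)x_i^0+N_W+N_V .$$
We have $\mathbb E\ell\le k$, so $\mathbb E\|N_W+N_V\|^2\le d(2\tau^2+k\sigma^2)\le3kd\sigma^2$.

In case (a), the sum over $E\setminus E'$ vanishes. In case (b), its norm is at most $kL$, where $L$ is the number of steps since the latest rebuild. This holds for any requester. Since $\mathbb EL^2\le2k^4$, the second moment of the sum is at most $2k^6\le2kd/\varepsilon$.

The excess risk is therefore at most
$$\frac{2\cdot3kd\sigma^2+2\cdot2kd/\varepsilon}{2n^2}\le\frac{4kd\sigma^2}{n^2}=\frac{48q(p+1)kd}{\varepsilon n^2}.$$

**(4.) Cost.** A rebuild reads $n$ records. In case (a), so does a reread, and the expected cost is at most $1+2n/k$.

In case (b), a reread touches the indices sampled at the latest rebuild and those replaced since. Their expected number is at most $n/k+k^2+1$. The expected cost is thus at most
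$$1+\frac n{k^2}+\frac{n/k+k^2+1}k=O(n/k^2),$$
because $k^3\le n$. ∎

### B.2 Proof of Corollary 4.2

Take $q=p=2$, $k=\lfloor\Gamma/288\rfloor$ and $C=576$. Then $k\ge2$, and Theorem 4.1 gives risk at most $\alpha$. The hypothesis $\alpha\le c/n$ implies $\Gamma\le n$ and $d/\varepsilon\le n$.

The upper bounds in parts 1 and 2 follow from case (a). The lower bounds follow from Theorem 3.2 and Theorem 3.3 respectively, using $1/(\alpha n)=\varepsilon n/(d\Gamma)$ for the latter.

In part 3, the inequalities $\varepsilon^2\le c\varepsilon/\Gamma$ and $\Gamma^5\le d/\varepsilon\le n$ imply the hypotheses of case (b). This gives the upper bound, and Theorem 3.2 gives the lower bound. ∎
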